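\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\oG}{\overline{G}}
\newcommand{\oF}{\overline{F}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf \Large Gated Infinite Server Queues:\\ The Exact Range of the Finite Section Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pinotsi and Zazanis solve two gated infinite server queues in light traffic by taking
finite sections of linear systems for the stationary moments. We determine exactly when
this method converges. For the $M/GI/\infty$ queue with arrival rate $\lambda$, whose
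service time $\sigma$ has a density and finite moments, the computed stage length
distribution functions converge uniformly to the true one if and only if
$\lambda^n\bE\sigma^n/n!\to0$. For service times uniform on $[0,1]$, a fixed small error
requires $e\lambda-\frac12\log\lambda+O(1)$ equations as $\lambda\to\infty$. For the
synchronized $GI/M/\infty$ queue with service rate $\mu$ and interarrival time $\tau>0$,
the sections converge coordinatewise to the binomial moments if and only if
$(1+e^{-\mu\tau})\,\bE e^{-\mu\tau}<1$ almost surely. The known bound $1/2$ on
$\bE e^{-\mu\tau}$ is thus sharp for Poisson arrivals, while for deterministic arrivals
it rises to $(\sqrt5-1)/2$, the largest value possible for any renewal input. For Poisson
arrivals with non-integer load $\rho>1$ these sections still converge, but to a false
limit whose first $\lfloor\rho\rfloor$ coordinates vanish.
\end{abstract}

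\section{Introduction: Gated parallel service and truncated moment systems}

A gated infinite server queue works in stages. Everyone who is waiting at the start of a
stage is served in parallel and later arrivals are held at the gate, so the stage lasts as
long as the longest of its service times. The customers held meanwhile make up the next
stage. If there are none, the next arrival is served alone. In the {\em synchronized}
version the gate always waits for the first arrival after the end of a stage, and admits
that customer together with the others. The quantities of interest are the stationary
length $Y$ of a stage and the stationary number $K$ of customers it serves.

The model with Poisson input is due to Browne et al.\ \cite{Browne1}, who reduced it to a
Fredholm integral equation. For uniform service times they converted that equation into
a linear system in $l^2$ and bounded its truncation error from above \cite{Browne2}.
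Stability under a finite mean service time is proved in \cite{PZ04} and also follows from
\cite{AMR}. Heavy traffic asymptotics can be found in \cite{TK} and \cite{Lebedev}.

Our starting point, and the closest earlier work, is the paper of Pinotsi and Zazanis
\cite{PZ}. They derive infinite linear systems for the moments of $Y$ in the $M/GI/\infty$
queue and for the binomial moments of $K$ in the synchronized $GI/M/\infty$ queue. They
then approximate each system by its $N\times N$ {\em finite sections}. In the first model
they assume that $\bE e^{R\sigma}<\infty$ for some $R>\lambda$. In the second they assume
that $\widehat B(\mu)<1/2$, where $\widehat B$ is the Laplace transform of the interarrival
time. These conditions make the unknown sequence summable. The sections, however, can be
written down at any load, and a failure of summability does not by itself prevent them
from producing the right answer. We ask how far the conditions can be relaxed.

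Section \ref{sec:MG} treats the $M/GI/\infty$ queue, for any service density with finite
moments. We bound the error of the $N$th section from above and below, with constants
that depend neither on the service law nor on $\lambda$ (Theorem \ref{th:error}). We then
show that the computed distribution functions converge uniformly to the true one if and
only if $\lambda^n\bE\sigma^n/n!\to0$ (Theorem \ref{th:iff}). Hence the condition of
\cite{PZ} can be improved by at most one value of $\lambda$, and without an exponential
moment the sequence of sections fails at every load. Bounded service times are covered
at all loads, but at a cost. In the uniform case the error stays bounded away from zero
until $N$ reaches $e\lambda-\frac12\log\lambda-1$, and then falls geometrically
(Theorem \ref{th:cutoff}).

Section \ref{sec:GM} treats the synchronized queue, where there can be substantial room
for improvement. The exact condition for coordinatewise convergence to the binomial
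moments is obtained by replacing the factor $2$ in $2\widehat B(\mu)<1$ by the random
variable $1+e^{-\mu\tau}$ (Theorems \ref{th:GMgood} and \ref{th:GMbad}). When this
condition fails, the sections can converge only to a sequence that gives $K$ mean zero,
and for Poisson arrivals with non-integer load they do so.

All our lower bounds concern the sections of the systems in \cite{PZ}, solved exactly.
They do not apply to other numerical methods for these queues.

\section{The gated $M/GI/\infty$ system and the error of a finite section}\label{sec:MG}

Arrivals are Poisson with rate $\lambda>0$. The service times $\sigma,\sigma_1,\sigma_2,\ldots$
are i.i.d.\ with density $g$ and tail $\oG$. Throughout this section we assume that all
their moments are finite, since otherwise the system below cannot be written down.
A stage with $k$ customers has length $\max(\sigma_1,\ldots,\sigma_k)$. A stage of length
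$y$ is followed by one with $\max(1,\Pi)$ customers, where $\Pi$ is Poisson with mean
$\lambda y$. The expected size of the stage following one of size $k$ is therefore at most
$1+\lambda\bE\max(\sigma_1,\ldots,\sigma_k)=o(k)$. By the Foster--Lyapunov criterion
\cite[Chapter 14]{MT} there is a unique stationary regime, and $\bE K<\infty$.
Let $f$ and $\oF$ be the density and the tail of $Y$.

As in \cite{PZ} put
\[
\nu_i:=\frac{\lambda^i}{i!}\bE Y^i,\qquad c_i:=\frac{\lambda^i}{i!}\bE\sigma^i,\qquad
\Gamma_{ij}:=c_i-\frac{\lambda^i}{i!}\bE\big[\min(\sigma_1,\ldots,\sigma_j)^i\big].
\]
For $N\ge1$, the $N$th section of the moment system \cite[(11)]{PZ} is
\begin{equation}\label{section}
\nu^N_i=c_i+\sum_{j=2}^{N+1}(-1)^j\,\Gamma_{ij}\,\nu^N_j,\qquad i=2,\ldots,N+1 .
\end{equation}
Inserting a solution into the series \cite[(12)]{PZ} gives the approximate density
\[
f_N(y):=g(y)\Big[1+\sum_{j=2}^{N+1}(-1)^j\nu_j^N\big(1-j\oG(y)^{j-1}\big)\Big].
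\]
With $\oF_N(y):=\int_y^\infty f_N$, the absolute and relative errors of that solution are
\[
d_N:=\sup_{y\ge0}|\oF_N(y)-\oF(y)|,\qquad
\Delta_N:=\sup_{y:\,\oF(y)>0}\Big|\frac{\oF_N(y)}{\oF(y)}-1\Big| .
\]
Clearly $d_N\le\Delta_N$.

\begin{remark}\label{rem:sign}
The factor $(-1)^j$ is present in the moment equations and in the examples of \cite{PZ}.
It is absent from the system (17) analyzed in Theorems 5 and 6 of that paper, whose proofs
use positivity of the matrix. The sign matters. For service times uniform on $[0,1]$ the
first section reads $\nu^1_2=\lambda^2/6+\lambda^2\nu^1_2/12$, and it has no solution when
$\lambda^2=12$. We work with the signed system and do not use those two theorems.
\end{remark}

\subsection{A positive form of the equations}

Positivity can be recovered by passing from moments to tails. Put $v(t):=\oG(t/\lambda)$
and, for $0\le u\le1$,
\begin{equation}\label{hdef}
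h(u):=\bE\sum_{i=0}^{K-1}(1-u)^i,\qquad
h_N(u):=1+\sum_{j=2}^{N+1}(-1)^j\nu_j^N(1-u^{j-1}).
\end{equation}
Then $uh(u)=1-\bE(1-u)^K$. Consequently $\oF=\oG\cdot h(\oG)$ and $\oF_N=\oG\cdot h_N(\oG)$, and
\begin{equation}\label{hbounds}
1\le h(u)\le\bE K,\qquad uh(u)\le1,\qquad c_i\le\nu_i\le c_i\,\bE K .
\end{equation}
Since $\oG$ is continuous, $d_N=\max_u u|h_N(u)-h(u)|$ and $\Delta_N=\max_u|h_N(u)/h(u)-1|$.

We write the Taylor remainder of $e^{-t}$ as
\begin{align}\nonumber
T_n(t)&:=(-1)^{n+1}\Big(e^{-t}-\sum_{k=0}^n\frac{(-t)^k}{k!}\Big)\\ \label{Tdef}
&\phantom{:}=\frac{t^n}{n!}\int_0^t\Big(1-\frac st\Big)^ne^{-s}ds
=\frac{t^{n+1}}{n!}\int_0^1(1-\theta)^ne^{-\theta t}d\theta .
\end{align}
These formulas give $T_{n+1}'=T_n$ and, for $t\ge0$ and $0\le u\le1$,
\begin{equation}\label{Tfacts}
0\le T_n(t)\le\frac{t^n}{n!},\qquad u^{n+1}T_n(t)\le T_n(ut)\le u^nT_n(t).
\end{equation}
Define positive operators on $C[0,1]$ by
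\begin{align*}
L\phi(u)&:=\int_0^\infty\big(e^{-ut}-e^{-t}\big)\,v(t)\phi(v(t))\,dt,\\
D_N\phi(u)&:=\int_0^\infty\big(T_N(t)-T_N(ut)\big)\,v(t)\phi(v(t))\,dt .
\end{align*}
The first assertion below is a form of the Fredholm equation of \cite{Browne1,Browne2}.
The second says that truncation perturbs this equation by an operator of one sign.

\begin{proposition}\label{prop:form}
We have $h=1+Lh$. The map $\nu^N\mapsto h_N$ is a bijection between the solutions of
\eqref{section} and the solutions in $C[0,1]$ of
\begin{equation}\label{hN}
h_N=1+Lh_N+(-1)^{N+1}D_Nh_N .
\end{equation}
Its inverse is given by
\begin{equation}\label{inverse}
\nu_i^N=\int_0^\infty\frac{t^{i-1}}{(i-1)!}\,v(t)h_N(v(t))\,dt,\qquad i=2,\ldots,N+1.
\end{equation}
\end{proposition}

\begin{proof}
By stationarity $uh(u)=\bE[1-e^{-\lambda uY}+ue^{-\lambda Y}]$, that is,
$h(u)=1+\bE\int_0^{\lambda Y}(e^{-ut}-e^{-t})dt$. Since $\bP(\lambda Y>t)=v(t)h(v(t))$,
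this is $h=1+Lh$.

The tail of $\lambda\min(\sigma_1,\ldots,\sigma_j)$ is $v^j$. Hence, when $h_N$ is given by
\eqref{hdef}, the right sides of \eqref{section} and \eqref{inverse} coincide. Moreover
\[
\sum_{j=2}^{N+1}(-1)^j(1-u^{j-1})\frac{t^{j-1}}{(j-1)!}
=e^{-ut}-e^{-t}+(-1)^{N+1}\big(T_N(t)-T_N(ut)\big).
\]
Thus eliminating $h_N$ from the pair \eqref{hdef}, \eqref{inverse} gives \eqref{section},
and eliminating $\nu^N$ gives \eqref{hN}.
\end{proof}

\subsection{Matching upper and lower bounds}

The following lemma will serve for both queues. Its first step, in which a positive
solution is used to obtain a contraction, is the idea of the proof of \cite[Theorem 5]{PZ}.

\begin{lemma}\label{le:compare}
Let $L$ and $D$ be positive linear operators on a Banach space of real functions with norm
$\|\phi\|=\sup|\phi|/h$, which contains $h$ and $h^0$. Suppose that, for constants $M$ and $\eps$,
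\[
0<h^0\le h\le Mh^0,\qquad h=h^0+Lh,\qquad Dh\le\eps h^0 .
\]
Fix $\varsigma=\pm1$ and consider the equation $\tilde h=h^0+L\tilde h+\varsigma D\tilde h$.
If $\eps<1$ it has a unique solution, and $\|\tilde h-h\|\le\eps/(1-\eps)$. For any $\eps$,
a solution with $\Delta:=\|\tilde h-h\|\le1$ satisfies $\varsigma(\tilde h-h)\ge(1-\Delta)Dh$.
\end{lemma}

\begin{proof}
Since $Lh\le(1-1/M)h$, we have $\|L\|<1$. Thus $V:=(I-L)^{-1}=\sum_{n\ge0}L^n$ is positive,
$Vh^0=h$, and the equation is equivalent to $\tilde h=h+\varsigma VD\tilde h$. Now
$VDh\le\eps h$, so $\|VD\|\le\eps$ and the Neumann series gives the first claim. If
$\Delta\le1$ then $\tilde h\ge(1-\Delta)h\ge0$, whence
$VD\tilde h\ge D\tilde h\ge(1-\Delta)Dh$.
\end{proof}

The error of the $N$th section is governed by the single number
\[
\eps_N:=\int_0^\infty T_N(t)\,v(t)h(v(t))\,dt=\bE\,T_{N+1}(\lambda Y)>0 .
\]
Because $T_{n}(t)+T_{n+1}(t)=t^{n+1}/(n+1)!$, \eqref{hbounds} gives
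\begin{equation}\label{epsc}
c_{N+2}\le\eps_N+\eps_{N+1}=\nu_{N+2}\le c_{N+2}\,\bE K .
\end{equation}
Let $\kappa_N:=\max_{0\le u\le1}u(1-u^N)=N(N+1)^{-1-1/N}$. Then $\kappa_N\ge1/4$ and $\kappa_N\to1$.

\begin{theorem}\label{th:error}
For every $\lambda>0$ and $N\ge1$ the following hold.
\begin{itemize}
\item[(i)] If $\eps_N<1$, the section \eqref{section} has a unique solution and
$\Delta_N\le\eps_N/(1-\eps_N)$.
\item[(ii)] Every solution satisfies $\Delta_N\ge\kappa_N\eps_N/(1+\kappa_N\eps_N)$.
If $\Delta_N\le1$, then
\[
(-1)^{N+1}(\oF_N-\oF)\ge0\qquad\mbox{and}\qquad d_N\ge(1-\Delta_N)\kappa_N\eps_N .
\]
\item[(iii)] Every solution satisfies $|\nu_i^N-\nu_i|\le\Delta_N\nu_i$ for $2\le i\le N+1$, and
\[
\int_0^\infty|f_N-f|\,dy\le2\Delta_N\bE K+(1+\Delta_N)\eps_N .
\]
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{Tfacts}, $(1-u^N)\eps_N\le D_Nh(u)\le\eps_N$. Lemma \ref{le:compare} with $h^0=1$
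gives (i). When $\Delta_N\le1$ it also gives
\[
(-1)^{N+1}u\big(h_N(u)-h(u)\big)\ge(1-\Delta_N)\,u(1-u^N)\,\eps_N .
\]
This proves the displayed inequalities in (ii). The first assertion of (ii) then follows
from $\Delta_N\ge d_N$, and it is trivial when $\Delta_N>1$.

The first part of (iii) follows from \eqref{inverse}. For the second put
\[
\zeta_N:=h_N-h,\qquad J_N(u):=\int_0^\infty T_N(ut)\,v(t)h_N(v(t))\,dt,
\]
so that
\begin{equation}\label{zeta}
\zeta_N(u)=L\zeta_N(u)+(-1)^{N+1}\big(J_N(1)-J_N(u)\big).
\end{equation}
Both $e^{-ut}$ and $T_N(ut)$ are monotone in $u$. Hence the total variation of $\zeta_N$ on
$[0,1]$ is at most $\Delta_N\nu_1+(1+\Delta_N)\eps_N$. Finally
$\int|f_N-f|=\int_0^1|(u\zeta_N)'|\,du$, $|\zeta_N|\le\Delta_N\bE K$ and $\nu_1\le\bE K$.
\end{proof}

In particular $d_N\sim\Delta_N\sim\eps_N$ whenever $N\to\infty$ and $\eps_N\to0$, even if
$\lambda$ and $g$ vary with $N$. If $\eps_N$ and $\eps_{N+1}$ are at most $1/2$, then $\oF$
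lies between $\oF_N$ and $\oF_{N+1}$, so two consecutive sections certify their own error.

\subsection{The necessary and sufficient condition}

Theorem \ref{th:error} shows that a large $\eps_N$ forces a large {\em relative} error. This
leaves open the possibility that the error is confined to the far tail, where $\oF_N$ might
oscillate so as to cancel its own high moments. The next proposition excludes this.
Its proof shows that $\oF_N$ cannot change sign often enough.

\begin{proposition}\label{prop:rigid}
Fix $\lambda$ and $g$. If solutions of \eqref{section} satisfy $d_N\to0$ along a sequence
$N\to\infty$, then $\Delta_N\to0$ along the same sequence.
\end{proposition}

\begin{proof}
We work along the sequence, with $N$ large. Put $u_0:=1/100$ and $m_N(t):=v(t)h_N(v(t))$.

{\em Step 1: the moments are at most exponentially large.}
The polynomial $uh_N(u)$ has degree at most $N+1$ and modulus at most $1+d_N\le2$ on $[0,1]$.
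In particular $|m_N|\le2$. Bernstein's inequality \cite[Chapter 4]{DL} states that a polynomial
$P$ of degree at most $n$ satisfies
\[
|P(z)|\le\big|w+\sqrt{w^2-1}\big|^n\max_{[0,1]}|P|,\qquad w=2z-1,
\]
with the branch of larger modulus. For $|z|\le1$ the base is at most $3+\sqrt8<6$. Therefore
\begin{equation}\label{disc}
|h_N(z)|\le12\cdot6^N\qquad\mbox{for }|z|\le1 .
\end{equation}
By Cauchy's estimate the coefficients $\pm\nu_j^N$ of $h_N$ obey the same bound. Since
$\int_0^Nt^j/j!\,dt\le e^N$, \eqref{inverse} gives
\begin{equation}\label{tailmom}
\Big|\int_N^\infty\frac{t^j}{j!}\,m_N(t)\,dt\Big|\le14\cdot6^N,\qquad1\le j\le N .
\end{equation}

{\em Step 2: there are few changes of sign.}
Let $u_1>\cdots>u_Z$ be the zeros of $h_N$ of odd multiplicity in $(0,v(N))$, where $Z=0$ is
allowed. For large $N$ we have $v(N)\le u_0$, so each Blaschke factor $(z-u_i)/(1-u_iz)$ has
modulus at most $u_0$ at $z=u_0$. By \eqref{disc} and the maximum principle,
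$|h_N(u_0)|\le12\cdot6^N\,100^{-Z}$. But $h_N(u_0)\to h(u_0)\ge1$, and so $Z\le N/2$ for large $N$.

Choose $N<t_1<\cdots<t_Z$ with $v(t_i)=u_i$, and put $P_l(t):=\prod_{i\le l}(1-t/t_i)$.
Since $v$ is monotone, $P_Z\,m_N$ has constant sign on $(N,\infty)$.

{\em Step 3: $J_N\to0$ uniformly on $[0,u_0]$.}
Let $k:=\lfloor N/2\rfloor$, so that $k+Z\le N$. For $i\le l\le Z$ the coefficient of $t^i$ in
$P_l$ has modulus at most $\binom liN^{-i}$, and $(k+i)!/k!\le N^i$. Hence \eqref{tailmom} yields
\[
\Big|\int_N^\infty\frac{t^k}{k!}\,P_l(t)\,m_N(t)\,dt\Big|\le2^l\cdot14\cdot6^N,\qquad0\le l\le Z .
\]
Fix $u\in[0,u_0]$. By \eqref{Tdef}, $T_{k-1}(ut)=\frac{(ut)^k}{k!}\psi(t)$, where $\psi$ is the
Laplace transform of a probability law. Lemma \ref{le:newton} of the Appendix gives
\[
\psi(t)=\sum_{l<Z}a_lP_l(t)+a_Z(t)P_Z(t),\qquad a_l,\ a_Z(t)\in[0,1].
\]
Using the constant sign of $P_Z\,m_N$ for the last term, we obtain
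\[
\Big|\int_N^\infty T_{k-1}(ut)\,m_N(t)\,dt\Big|\le2^{Z+1}\cdot14\cdot6^N\,u^k .
\]
Now $T_N(ut)$ differs from $\pm T_{k-1}(ut)$ by the terms $\pm(ut)^j/j!$ with $k\le j\le N$,
and \eqref{tailmom} applies to these. The range $t\le N$ contributes at most $2(eu)^N$ to
$|J_N(u)|$, by \eqref{Tfacts}. Altogether
\[
\max_{[0,u_0]}|J_N|\le14\,\big(2^{N/2+1}+N\big)\,6^N\,100^{-k}+2(e/100)^N .
\]
This tends to zero because $6\sqrt2<10$.

{\em Step 4: conclusion.}
Both $|\zeta_N(u_0)|$ and $|L\zeta_N(u_0)|$ are at most $d_N/u_0$. Hence \eqref{zeta} at $u=u_0$
shows that $J_N(1)\to0$. Choose $A$ with $\int_A^\infty v\le1/2$. Then \eqref{zeta} gives,
uniformly for $u\le u_0$,
\[
|\zeta_N(u)|\le A\,d_N+\tfrac12\max_{[0,1]}|\zeta_N|+o(1).
\]
For $u\ge u_0$ we have $|\zeta_N(u)|\le d_N/u_0$. Thus $\max|\zeta_N|\to0$, and
$\Delta_N\to0$ because $h\ge1$.
\end{proof}

\begin{theorem}\label{th:iff}
Fix $\lambda>0$ and a service density with finite moments. There is $\delta>0$ such that, for
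all large $N$, every solution of \eqref{section} satisfies
\begin{equation}\label{lower}
d_N\ge\delta\min(1,\eps_N).
\end{equation}
Moreover, the following are equivalent.
\begin{itemize}
\item[(a)] $\lambda^n\,\bE\sigma^n/n!\to0$.
\item[(b)] The sections are uniquely solvable for all large $N$, $\Delta_N\to0$, and
$f_N\to f$ in $L^1$.
\item[(c)] For all large $N$ one can choose a solution of \eqref{section} so that $d_N\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
If \eqref{lower} failed, then $d_N/\min(1,\eps_N)\to0$ along a sequence of solutions with
$N\to\infty$. Proposition \ref{prop:rigid} would give $\Delta_N\to0$, and Theorem
\ref{th:error}(ii) would then give $d_N\ge(1-o(1))\eps_N$, a contradiction.

By \eqref{epsc}, (a) is equivalent to $\eps_N\to0$. Hence (a) implies (b) by Theorem
\ref{th:error}, (b) clearly implies (c), and (c) implies (a) by \eqref{lower}.
\end{proof}

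If $\bE e^{\lambda\sigma}<\infty$, then $\sum\nu_i<\infty$ and Theorem \ref{th:error} also gives
$\nu^N\to\nu$ in $\ell_1$. The convergence asserted in \cite{PZ} is therefore correct for the
signed system, in spite of Remark \ref{rem:sign}.

\subsection{Unbounded service times}

Let $R^*:=\sup\{R\ge0:\bE e^{R\sigma}<\infty\}$, which is the radius of convergence of
$\sum z^n\bE\sigma^n/n!$. The assumption of \cite{PZ} is $\lambda<R^*$. Condition (a) fails
for every $\lambda>R^*$. In particular, for lognormal service times, or Weibull service times
with shape less than one, it fails however light the traffic is.

At $\lambda=R^*$ both outcomes occur. For the gamma law with shape $\theta$ and rate $\mu$,
and with $\rho:=\lambda/\mu$, we have $c_n\sim\rho^nn^{\theta-1}/\Gamma(\theta)$. At $\rho=1$
the method therefore converges exactly when $\theta<1$, although $\nu\notin\ell_1$. For
exponential service times
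\[
\eps_N\ge\int_0^\infty T_N(t)e^{-t/\rho}\,dt=\frac{\rho^{N+2}}{1+\rho}.
\]
By \eqref{lower}, when $\rho\ge1$ not even a subsequence of the $\oF_N$ converges uniformly to $\oF$.

\subsection{The number of equations needed for bounded service times}

\begin{theorem}\label{th:cutoff}
Suppose that the service density is supported in $[0,1]$.
\begin{itemize}
\item[(i)] If $x\ge0$ and $N+1\ge e\lambda-\frac12\log\lambda+x$, then \eqref{section} is
uniquely solvable and $\Delta_N\le e^{-x}$.
\item[(ii)] Suppose also that $\oG(1-y)\ge\gamma y$ on $[0,1]$ for some $\gamma>0$, as holds for
the uniform law. There is $\delta>0$, depending only on $\gamma$, such that for all large
$\lambda$ and all $N$ with $N+1\le e\lambda-\frac12\log\lambda$, every solution of
\eqref{section} has $d_N\ge\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $n:=N+1$. In case (i) we have $n\ge\lambda$, and by \eqref{Tfacts} and Stirling's inequality
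\[
\eps_N\le\frac{\lambda^n}{n!}\le\frac{(e\lambda/n)^n}{\sqrt{2\pi n}}
\le\frac{e^{e\lambda-n}}{\sqrt{2\pi\lambda}}\le\frac{e^{-x}}2 .
\]
Theorem \ref{th:error}(i) now applies.

For (ii), note that $\bP(Y>1/2)\ge\gamma/2$, and hence $\bP(K\ge\lambda/4)\ge\gamma/4$ for large
$\lambda$. It follows that $\bP(Y>1-1/\lambda)\ge\frac\gamma4(1-e^{-\gamma/4})$. Since
$n+1\le3\lambda$, we get $\bE Y^{n+1}\ge\gamma'$ for some $\gamma'>0$ depending only on
$\gamma$. Write $T:=T_n(\lambda)=\int_0^\lambda T_N$. Then \eqref{Tfacts} gives
$\eps_N\ge\gamma'T$. Evaluating \eqref{hN} at $u=1/2$, we find
\[
3d_N\ \ge\ \big|\zeta_N(\tfrac12)-L\zeta_N(\tfrac12)\big|
\ =\ \big|D_Nh_N(\tfrac12)\big|\ \ge\ \tfrac12\eps_N-d_NT .
\]
Thus $d_N\ge\gamma'T/(6+2T)$, and it remains to bound $T$ from below.

Using $e^{-\theta}\ge1-\theta$ in \eqref{Tdef} we obtain
\[
T\ge\frac{\lambda^n}{n!}\cdot\frac{\lambda}{n+1+\lambda}\ge\frac{\lambda^n}{4\,n!}.
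\]
At $n_0:=\lfloor e\lambda-\frac12\log\lambda\rfloor$, Stirling's formula gives
$\lambda^{n_0}/n_0!\ge(2\pi e)^{-1/2}-o(1)\ge1/5$. The sequence $\lambda^n/n!$ is unimodal
in $n$ and starts at $1$, so it is at least $1/5$ for all $n\le n_0$. Hence $T\ge1/20$.
\end{proof}

Under the hypotheses of (ii), the least $N$ that achieves a fixed error $d_N\le\delta'$, where
$0<\delta'<\delta$, is therefore $e\lambda-\frac12\log\lambda+O(1)$ as $\lambda\to\infty$. For
uniform service times and $\lambda=20$, the computation in \cite{PZ} uses $N=100$. Part (i) shows
that $N=59$ already gives $\Delta_N<10^{-3}$.

\section{The synchronized gated $GI/M/\infty$ system and its exact threshold}\label{sec:GM}

Service times are now exponential with rate $\mu$. Arrivals occur at the times
$S_j=\tau_1+\cdots+\tau_j$, where $\tau,\tau_1,\tau_2,\ldots$ are i.i.d., finite and strictly
positive, with Laplace transform $\widehat B$. Put $U_j:=e^{-\mu S_j}$ and $U:=U_1$. The stage
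sizes form a Markov chain with
\begin{equation}\label{chain}
\bP(K_{n+1}>j\mid K_n=i)=1-\bE(1-U_j)^i,\qquad i,j\ge1 .
\end{equation}
This chain is positive recurrent and its stationary law has a geometric moment
\cite[Proposition 8]{PZ}. The binomial moments $x_m:=\bE\binom Km$ are thus finite at every
load. Following \cite{PZ}, let
\[
b_k:=\widehat B(k\mu)=\bE U^k,\qquad q_k:=\frac{b_k}{1-b_k},\qquad r:=q_1,
\]
and let $A_{1k}:=(-1)^{k-1}q_k$ and $A_{mk}:=(-1)^{k-1}(q_k^{m-1}+q_k^m)$ for $m\ge2$. The $N$th
section is
\begin{equation}\label{GMsection}
x_m^{(N)}=\delta_{m1}+\sum_{k=1}^NA_{mk}\,x_k^{(N)},\qquad m=1,\ldots,N .
\end{equation}
Theorem 13 of \cite{PZ} states that $x^{(N)}\to x$ in $l_1$ at rate $O(r^N)$ when $b_1<1/2$,
that is, when $r<1$. We will show that the exact condition for coordinatewise convergence to $x$ is
\begin{equation}\label{C}
(1+e^{-\mu\tau})\,\widehat B(\mu)<1\qquad\mbox{almost surely}.
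\end{equation}
This says that $rU<1$ almost surely, which is equivalent to
$r^Nb_{N+1}=\bE[U(rU)^N]\to0$.

\subsection{Analysis below the threshold}

\begin{theorem}\label{th:GMgood}
Suppose that \eqref{C} holds. Then for all large $N$ the section \eqref{GMsection} has a unique
solution, and
\begin{align}\label{GMup}
0\le(-1)^{N+1}\Big(\frac{x_m^{(N)}}{x_m}-1\Big)&\le\frac{2(1+r)\,\bE K}{b_1}\;r^Nb_{N+1},
\qquad1\le m\le N,\\ \label{GMlow}
\big|x_1^{(N)}-x_1\big|&\ge\tfrac12\,r^Nb_{N+1}.
\end{align}
\end{theorem}

\begin{proof}
We again pass to tails. Let $\eta_j:=\bP(K>j)$ and $\eta_j^0:=b_1^j$ for $j\ge1$. Since
$1-(1-u)^K=u\sum_{i<K}(1-u)^i$, \eqref{chain} gives $\eta^0\le\eta\le\eta^0\,\bE K$ and
\[
\eta=\eta^0+L\eta,\qquad\mbox{where now}\quad
(L\phi)_j:=\sum_{i\ge1}\bE\big[U_j(1-U_j)^i\big]\,\phi_i .
\]
We work in the space of sequences $(\phi_j)_{j\ge1}$ with $\sup_j|\phi_j|/\eta_j<\infty$.

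Consider the remainder in the Bonferroni inequalities,
\[
\Lambda_i(u):=(-1)^N\Big[(1-u)^i-\sum_{k<N}\binom ik(-u)^k\Big].
\]
It vanishes for $i<N$, and otherwise equals $N\binom iN\int_0^u(u-w)^{N-1}(1-w)^{i-N}dw$. It is
therefore nonnegative and nondecreasing on $[0,1]$. Define the positive operator
$(D_N\phi)_j:=\sum_{i\ge1}\bE[U_j\Lambda_i(U_j)]\,\phi_i$. Summing geometric series gives
\[
\sum_{i\ge1}b_1^i\Lambda_i(u)=\frac{(1+r)(ru)^N}{1+ru}.
\]
Hence $\vartheta_N:=(D_N\eta)_1$ satisfies
\begin{equation}\label{theta}
r^Nb_{N+1}\le\vartheta_N\le(1+r)\,\bE K\;r^Nb_{N+1}.
\end{equation}
Since $\Lambda_i(U_j)\le\Lambda_i(U_1)$ and $U_j/U_1$ is independent of $U_1$, we also have
$D_N\eta\le(\vartheta_N/b_1)\,\eta^0$.

For a sequence $\phi$ in our space and a vector $z\in\mathbb R^N$ define
\[
(\mathcal X\phi)_m:=\delta_{m1}+\sum_{j\ge1}\binom j{m-1}\phi_j\quad(m\le N),\qquad
(\mathcal Hz)_j:=\sum_{k=1}^N(-1)^{k-1}b_k^j\,z_k\quad(j\ge1).
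\]
Note that $\mathcal X\eta=(x_1,\ldots,x_N)$. From
$\sum_{j\ge0}\binom j{m-1}b_k^j=q_k^{m-1}+q_k^m$ and the definition of $\Lambda_i$ we get
\begin{equation}\label{compose}
(\mathcal X\mathcal Hz)_m=\delta_{m1}+\sum_{k=1}^NA_{mk}z_k,\qquad
\mathcal H\mathcal X\phi=\eta^0+L\phi+(-1)^{N+1}D_N\phi .
\end{equation}
So $\mathcal X$ maps the fixed points of $\mathcal H\mathcal X$ bijectively onto the solutions of
\eqref{GMsection}.

By \eqref{C} and \eqref{theta}, $\vartheta_N/b_1\le1/3$ for large $N$. Lemma \ref{le:compare}
then gives a unique fixed point $\tilde\eta$, and
\[
\tfrac12D_N\eta\ \le\ (-1)^{N+1}(\tilde\eta-\eta)\ \le\ (2\vartheta_N/b_1)\,\eta .
\]
Multiply the $j$th coordinate by $\binom j{m-1}$, sum over $j\ge1$, and use \eqref{theta}.
This gives \eqref{GMup} and \eqref{GMlow}.
\end{proof}

\begin{remark}
Taking $\phi=\eta$ in \eqref{compose} and letting $N\to\infty$ shows that under \eqref{C}
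\[
\bP(K>j)=\sum_{k=1}^\infty(-1)^{k-1}x_k\,b_k^j,\qquad j\ge1 .
\]
The series of \cite{PZ} for $\bP(K=i)$ therefore remains valid for $i\ge2$. When $r\ge1$ the
series for $i=1$ diverges, because $x_k\ge r^{k-1}$, and one should use
$\bP(K=1)=1-\bP(K>1)$ instead.
\end{remark}

\subsection{Analysis beyond the threshold}

Let $\alpha\in(0,1]$ be the essential supremum of $U$. The sequence $q_k$ decreases strictly to
$0$, and $q_k^{1/k}\to\alpha$. Throughout this subsection \eqref{C} fails. Then $r\alpha\ge1$,
and we may define
\[
p:=\max\{k\ge1:\ q_k\alpha^k\ge1\},\qquad s:=q_{p+1}.
\]
Since $s\alpha^{p+1}<1$, the root test gives
\begin{equation}\label{summable}
\sum_kq_k^{p+1}s^k<\infty .
\end{equation}

\begin{theorem}\label{th:GMbad}
Suppose that \eqref{C} fails.
\begin{itemize}
\item[(i)] If solutions $x^{(N)}$ of \eqref{GMsection} exist for all large $N$ and converge
coordinatewise to a real sequence $x^*$, then $x_1^*=0$. Since $x_1=\bE K\ge1$, the sections do
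not converge to the binomial moments.
\item[(ii)] Suppose in addition that $q_p\alpha^p>1>q_{p+1}$. Then the sections are uniquely
solvable for large $N$ and do converge coordinatewise. The limit has $x_1^*=\cdots=x_p^*=0$, and
its other coordinates form the unique absolutely summable solution of
\begin{equation}\label{reduced}
x^*_{p+1}=(-1)^p+\sum_{k>p}(-1)^{k-1}q_k^{p+1}x_k^*,\qquad
x_m^*=\sum_{k>p}A_{mk}\,x_k^*\quad(m\ge p+2).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
The first $p$ columns of the matrix grow geometrically. Cutting them off at row $N$ leaves a
boundary term, which we isolate first. Constants $C$ and terms $o(1)$ depend neither on $m$ nor
on the solution considered.

{\em Step 1: the boundary term.}
Let $N>p$. Let $z\in\mathbb R^N$ solve \eqref{GMsection} with $\delta_{m1}$ replaced by
$y_0\delta_{m1}$, where $y_0\in\{0,1\}$. For all $m\ge1$ put
\[
y_m:=\sum_{k=1}^N(-1)^{k-1}q_k^mz_k,\qquad w_m:=\sum_{k=p+1}^N(-1)^{k-1}q_k^mz_k .
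\]
The section says that $z_k=y_{k-1}+y_k$ for $1\le k\le N$. In particular
\begin{equation}\label{zk}
z_k=\sum_{l\le p}(-1)^{l-1}(1+q_l)\,q_l^{k-1}z_l+w_{k-1}+w_k,\qquad p<k\le N .
\end{equation}
Let $M:=\sum_{j\ge1}\bP(\mu S_j\in\cdot)$ be the renewal measure, so that
$q_k^m=\int e^{-kt}M^{*m}(dt)$. Then
\[
\sum_{k=p+1}^N(-q_l)^{k-1}q_k^m
=\int\frac{(-q_l)^pe^{-(p+1)t}-(-q_l)^Ne^{-(N+1)t}}{1+q_le^{-t}}\,M^{*m}(dt).
\]
Substituting \eqref{zk} into the definition of $w_m$ therefore gives
\begin{equation}\label{main}
w_m=\sum_{l\le p}C_{ml}z_l+q_{N+1}^m\,\beta_m+\sum_{k=p+1}^N(-1)^{k-1}q_k^m(w_{k-1}+w_k),
\qquad m\ge1 .
\end{equation}
Here the $C_{ml}$ do not depend on $N$, they satisfy $|C_{ml}|\le Cs^m$, and
\begin{equation}\label{beta}
\beta_m:=q_{N+1}^{-m}\sum_{l\le p}\xi_l\int\frac{e^{-(N+1)t}}{1+q_le^{-t}}\,M^{*m}(dt),
\end{equation}
with $\xi_l:=(-1)^{N+l}(1+q_l)\,q_l^N\,z_l$.

{\em Step 2: its size.}
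Put $\chi:=|y_0|+\sum_{l\le p}|z_l|$ and $\|w\|:=\sup_{m\ge p}s^{-m}|w_m|$, which is finite. Put
also $\Sigma_N:=\sum_{k=p+1}^Nq_k^ps^k$. For $1\le m\le p$ we have $|y_m|\le\chi$, and so
$|w_m|\le C\chi$. For these $m$, \eqref{main} gives
\[
|\beta_m|\le C(\chi+\|w\|)\sum_{k=p+1}^N\Big(\frac{q_k}{q_{N+1}}\Big)^ms^k
\le C(\chi+\|w\|)\,q_{N+1}^{-p}\,\Sigma_N .
\]
By Lemma \ref{le:boundary} of the Appendix, these first $p$ values control all the others and
also the $\xi_l$. For large $N$ and all $m\ge1$,
\[
|\beta_m|\le Cm^p(\chi+\|w\|)\,q_{N+1}^{-p}\Sigma_N,\qquad
|z_l|\le e^{o(N)}(\chi+\|w\|)\,q_l^{-N}q_{N+1}^{-p}\Sigma_N .
\]
By \eqref{summable} and dominated convergence, $q_{N+1}\Sigma_N\to0$. Since eventually
$q_{N+1}\le s/2$, the first bound yields
\begin{equation}\label{small1}
\sup_{m>p}\ s^{-m}q_{N+1}^m|\beta_m|=o(1)\,(\chi+\|w\|).
\end{equation}
In the second bound, the $N$th root of $q_l^{-N}q_{N+1}^{-p}\Sigma_N$ tends to
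$\max(1,s\alpha^p)/(q_l\alpha^p)$. As $s<q_l$, we conclude that
\begin{equation}\label{small2}
|z_l|=o(1)\,(\chi+\|w\|)\qquad\mbox{for each $l\le p$ with }q_l\alpha^p>1 .
\end{equation}

{\em Step 3: proof of (i).}
Take $z=x^{(N)}$ and $y_0=1$. Then $\chi$ is bounded, and each $y_m$ and each $w_m$ converges as
$N\to\infty$. For $k,m>p$ we have $(q_k/s)^m\le(q_k/s)^{p+1}\le1$. So \eqref{main} and
\eqref{small1} give, for any fixed $J>p$,
\[
\|w\|\le C\chi+\sum_{k=p+1}^J\big(|w_{k-1}|+|w_k|\big)
+\Big(o(1)+C\sum_{k>J}q_k^{p+1}s^k\Big)\|w\| .
\]
Choosing $J$ large, we see from \eqref{summable} that $\|w\|$ is bounded. If $r\alpha^p>1$, then
\eqref{small2} gives $x_1^*=0$. This covers every case with $p\ge2$, since then
$r\alpha^p>q_p\alpha^p\ge1$.

In the remaining case $p=1$ and $r\alpha=1$. Here $\bP(U=\alpha)>0$, because \eqref{C} fails.
Also $s\alpha<1$, so $\sum q_ks^k<\infty$, and by dominated convergence the last sum in
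\eqref{main} has a limit when $m=1$. Therefore $q_{N+1}\beta_1$ converges. On the other hand,
\eqref{beta} shows that $q_{N+1}\beta_1$ equals $(-1)^{N+1}x_1^{(N)}$ times a factor that is at
least $r^Nq_{N+1}\ge\alpha\,\bP(U=\alpha)$. Such a sequence can converge only if $x_1^*=0$.

{\em Step 4: proof of (ii).}
Now $s<1$. We sum by parts as in \cite[Lemma 11]{PZ}. The last sum in \eqref{main} equals
\[
(-1)^ps^mw_p+\sum_{k=p+1}^{N-1}(-1)^{k-1}(q_k^m-q_{k+1}^m)\,w_k+(-1)^{N-1}q_N^m\,w_N .
\]
The moduli of the coefficients of $w_{p+1},\ldots,w_N$ add up to $s^m$, so this expression has
modulus at most $s^m(C\chi+s^{p+1}\|w\|)$. With \eqref{small1} it follows that
$\|w\|\le C\chi$ for large $N$. Since \eqref{small2} now holds for all $l\le p$, we get
$\chi\le|y_0|+o(1)\chi$.

If $y_0=0$ this forces $\chi=\|w\|=0$, and then $z=0$ by \eqref{zk}. The section is therefore
nonsingular for large $N$.

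If $y_0=1$, then $\chi$ and $\|w\|$ are bounded and $z_l\to0$ for $l\le p$. Hence $y_p$ and $w_p$
tend to $(-1)^p$. By \eqref{main}, \eqref{small1} and dominated convergence, each coordinatewise
limit point $(w_m^*)_{m\ge p}$ satisfies
\begin{equation}\label{wstar}
w_m^*=s^m+\sum_{k>p}(-1)^{k-1}(q_k^m-q_{k+1}^m)\,w_k^*,\qquad m>p .
\end{equation}
The right side is a contraction in the supremum norm, with constant $s^{p+1}$. The limit point is
thus unique, and by \eqref{zk} we have $x_k^{(N)}\to x_k^*:=w_{k-1}^*+w_k^*=O(s^k)$ for $k>p$.
Undoing the summation by parts gives $w_m^*=\sum_{k>p}(-1)^{k-1}q_k^mx_k^*$ for $m>p$, and
\eqref{reduced} follows. Conversely, the same formula turns any absolutely summable solution of
\eqref{reduced} into a bounded solution of \eqref{wstar}. This proves uniqueness.
\end{proof}

\subsection{Deterministic and Poisson arrivals}

Taking expectations in \eqref{C} gives $(1+b_1)b_1<1$. For every renewal input, coordinatewise
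convergence to the binomial moments therefore requires
\[
\widehat B(\mu)<\frac{\sqrt5-1}{2}=0.618\ldots
\]
For constant interarrival times this inequality is the same as \eqref{C}, so it is also sufficient.
In terms of the load $\rho:=1/(\mu\bE\tau)$, the range of the method for deterministic arrivals
grows from $\rho<1/\log2=1.44\ldots$ in \cite{PZ} to exactly
\[
\rho<1\Big/\log\frac{1+\sqrt5}2=2.07\ldots
\]
By Jensen's inequality $b_1\ge e^{-1/\rho}$, so no renewal input allows a higher load.

At the other extreme, suppose that $\tau$ takes arbitrarily small values. Then $\alpha=1$ and
\eqref{C} reads $\widehat B(\mu)\le1/2$, so only the endpoint is gained. For Poisson arrivals
$q_k=\rho/k$ and $b_k=\rho/(\rho+k)$. By Theorem \ref{th:GMgood} the error in the mean stage size
is then of exact order $\rho^N/N$ for each fixed $\rho\le1$, including $\rho=1$. For
$p<\rho<p+1$ with $p\ge1$, Theorem \ref{th:GMbad}(ii) applies, and the sections settle down to a
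limit in which the first $p$ binomial moments of $K$ are zero. Agreement of the leading coordinates
of successive sections is thus no evidence that they are correct, unless \eqref{C} has been checked.

\section{Appendix}

\subsection{Newton interpolation of a Laplace transform}

Interpolation at the sign changes of a measure, as used in Proposition \ref{prop:rigid}, is a
classical device in the theory of Tchebycheff systems \cite{KS}. We needed the following bound on
the coefficients.

\begin{lemma}\label{le:newton}
Let $\psi$ be the Laplace transform of a probability law on $[0,\infty)$. Let
$0<t_1<\cdots<t_Z$ and $P_l(t)=\prod_{i\le l}(1-t/t_i)$. Then for $t>0$
\[
\psi(t)=\sum_{l<Z}a_lP_l(t)+a_Z(t)P_Z(t),
\]
where the constants $a_l$ and the continuous function $a_Z$ take values in $[0,1]$.
\end{lemma}

\begin{proof}
Newton's formula gives this expansion with
$a_l=(-1)^lt_1\cdots t_l\,\psi[t_1,\ldots,t_{l+1}]$, where brackets denote divided differences and
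$t_{Z+1}:=t$. By linearity it suffices to treat $\psi(t)=e^{-ct}$. The divided difference of
$t\mapsto1/(\theta+t)$ at these nodes is $(-1)^l/\prod_{i\le l+1}(\theta+t_i)$. Hence $a_l$, as a
function of $c$, has Laplace transform
\[
\frac1{\theta+t_{l+1}}\prod_{i\le l}\frac{t_i}{\theta+t_i}.
\]
So $a_l$ is the probability that a pure birth process with successive rates $t_1,\ldots,t_{l+1}$
has made exactly $l$ jumps by time $c$.
\end{proof}

\subsection{Nondegeneracy of the boundary term}

\begin{lemma}\label{le:boundary}
For arbitrary $\xi\in\mathbb R^p$ define $\beta_m$ by \eqref{beta}, and put
$\beta^*:=\max_{m\le p}|\beta_m|$. For all large $N$, uniformly in $\xi$ and in $m\ge1$,
\[
\max_l|\xi_l|\le e^{o(N)}\beta^*,\qquad|\beta_m|\le Cm^p\beta^* .
\]
\end{lemma}

\begin{proof}
Let $W,W_1,W_2,\ldots$ be i.i.d.\ with law $q_{N+1}^{-1}e^{-(N+1)t}M(dt)$. Then
\[
\beta_m=\bE\,\varphi(W_1+\cdots+W_m),\qquad\varphi(t):=\sum_{l\le p}\frac{\xi_l}{1+q_le^{-t}} .
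\]
As $N\to\infty$, $W$ tends in probability to $-\log\alpha$, the left end of the support of $M$.
The $q_l$ are distinct, so for $\xi\ne0$ the function $\varphi$ is a nonzero rational function of
$e^{-t}$ whose numerator has degree less than $p$. It thus has fewer than $p$ real zeros, counted
with multiplicity.

Suppose first that $\alpha<1$. The linear maps $\xi\mapsto(\beta_1,\ldots,\beta_p)$ converge to
$\xi\mapsto(\varphi(-m\log\alpha))_{m\le p}$, which is invertible by the count of zeros. Hence
$\max|\xi_l|\le C\beta^*$. Since $|\beta_m|\le\sum|\xi_l|$, both claims follow.

Now let $\alpha=1$. The evaluation points merge, so we pass to differences. Put $\omega:=\bE W$.
This mean decreases with $N$, so $\omega\le C$. The measure $M$ has no atom at $0$ and charges
every interval $(0,\delta]$. Therefore
\[
\omega\ge q_1^{-1}e^{-(N+1)\delta}\int_{(0,\delta]}t\,M(dt)\qquad\mbox{for every }\delta>0,
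\]
which shows that $1/\omega=e^{o(N)}$. Let $\widetilde W_1,\widetilde W_2,\ldots$ be further
independent variables with density $\bP(W>t)/\omega$. They also tend to $0$ in probability, because
\[
\bP(\widetilde W_1>\delta)\le
\frac{\int_{(\delta,\infty)}te^{-(N+1)t}M(dt)}{\int_{(0,\delta/2]}te^{-(N+1)t}M(dt)}\to0 .
\]
All derivatives of $\varphi$ are bounded on $[0,\infty)$, and
$\bE\varphi(t+W)-\varphi(t)=\omega\,\bE\varphi'(t+\widetilde W_1)$. Writing $\nabla$ for the
forward difference in $m$ and iterating this identity, we get
\begin{equation}\label{diff}
\nabla^j\beta_m=\omega^j\,\bE\,\varphi^{(j)}\big(W_1+\cdots+W_m+\widetilde W_1+\cdots+\widetilde W_j\big).
\end{equation}
Hence the linear maps $\xi\mapsto(\omega^{-j}\nabla^j\beta_1)_{0\le j<p}$ converge to
$\xi\mapsto(\varphi^{(j)}(0))_{0\le j<p}$, which is again invertible. It follows that
$\max|\xi_l|\le C\omega^{1-p}\beta^*$, and this proves the first claim. Taking $j=p$ in
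\eqref{diff} now gives
\[
|\nabla^p\beta_m|\le C\omega^p\max_l|\xi_l|\le C\beta^*\qquad\mbox{for every }m .
\]
Summing $p$ times over $m$ proves the second claim.
\end{proof}

\end{document}
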